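# The Quarter-Power Law for Operator Relaxations of Polynomial Optimization over Spheres, Cubes and Intersections of Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxations of degree-$d$ polynomial optimization often come with a gap upper bound of $n^{d/2-1}$ and a lower bound near $n^{d/4-1/2}$. Ghosh recently proved that moment linear programs on the sphere have gaps of the $d/2$ type, and asked whether this persists under semidefinite constraints.

We determine the exponent for the *operator relaxation* of a multilinear form, in which the $d$ vector variables become tuples of matrices acting on separate tensor factors. For every fixed $d\ge3$, its worst-case gap is $O_d(n^{d/4-1/2})$ on balls and on cubes, and this is tight up to a factor $\log^{d/2}n$. On intersections of $m$ centered ellipsoids the upper bound holds with an extra factor $\log^{d-1}(2m)$. In particular, tensor-product entanglement increases the bias of a three-player XOR game with $n$ questions by at most $O(n^{1/4})$. Up to logarithms, this closes the gap between the $n^{1/4}$ lower bound and the $n^{1/2}$ upper bound of Briët and Vidick.

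The main lemma also applies to the ordinary sum-of-squares (SoS) hierarchy on the cube. SoS of degree $O(1/\epsilon)$ strongly refutes *every* 3XOR instance of value at most $1/2+n^{-5/12-\epsilon}$. Earlier worst-case guarantees stop at exponent $1/2$. We do not claim that $5/12$ is optimal, and we give no efficient rounding algorithm.

## 1 Introduction

Let $T$ be a real $d$-linear form on $\mathbb R^n$, and let $K_1,\dots,K_d$ be symmetric convex bodies. We study relaxations of
$$\mathrm{OPT}(T)=\max_{x_j\in K_j}|T(x_1,\dots,x_d)|.$$
By polarization, this captures the maximum absolute value of a degree-$d$ form, up to a factor depending on $d$. Balls give optimization over the sphere. Cubes give the advantage of an XOR instance over a random assignment.

The operator relaxation replaces each coordinate by a Hermitian matrix, and each product by a tensor product. For bilinear forms on the cube it is the standard semidefinite relaxation [Tsi87], and Grothendieck's inequality bounds its gap by a constant. For $d\ge3$ the gap is unbounded. We find its rate of growth.

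### 1.1 Relaxations of polynomial optimization: upper and lower bounds

**Linear and semidefinite hierarchies on the sphere.** For forms of fixed degree $d$, powered degree-$q$ SoS has gap $O_d((n/q)^{d/2-1})$ [BGGLT17, JWX26]. Random tensors give a gap of order $n^{d/4-1/2}$ at the first level [BGL17]. Ghosh [Gho26] used random spherical harmonics to obtain the gap $(n/q)^{d/2-1/2}/\sqrt{q\log n}$ for moment LPs with prescribed tests. His question about the two types of exponent is the starting point of this paper.

**Cubes and ellipsoids.** He, Li and Zhang [HLZ10] achieve the factor $n^{d/2-1}$, up to logarithms, over intersections of centered ellipsoids. For multilinear cubic forms on the cube, Khot and Naor [KN08] achieve $O(\sqrt{n/\log n})$. Hsieh, Kothari, Pesenti and Trevisan [HKPT24] obtain semidefinite certificates of the same quality.

**Operator relaxations.** On cubes, the operator relaxation is the entangled bias of a $d$-player XOR game. Pérez-García et al. [PWPVJ08] proved that its gap is unbounded for $d=3$. Briët and Vidick [BV13] showed that the largest gap lies between $n^{1/4}/\operatorname{polylog}n$ and $O(\sqrt n)$, and Pisier [Pis12] improved the logarithm; see the survey [PV16]. For general $d$ their upper-bound argument gives $n^{d/2-1}$. Constant bounds are known for restricted families of entangled states [BBLV13]. We know of no earlier improvement in the exponent for arbitrary states.

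### 1.2 The relaxation and the main theorem

An *ellipsoidal body* is a set
$$K=\{x\in\mathbb R^n:\ x^\top Q_ax\le1\ \ (a\in[m])\},\qquad Q_a\succeq0,\quad \textstyle\sum_aQ_a\succ0,$$
given together with the real matrices $Q_a$. It is a *block body* if the $Q_a$ are the coordinate projections onto the parts of a partition of $[n]$. The ball and the cube are block bodies.

A tuple $X=(X_1,\dots,X_n)$ of linear maps $E\to E'$ between finite-dimensional Hilbert spaces is *feasible* for $K$ if
$$\sum_{i,i'}(Q_a)_{ii'}X_i^*X_{i'}\preceq I\qquad(a\in[m]).$$
Given tuples $X^{(1)},\dots,X^{(d)}$, put
$$T(X)=\sum_{i_1,\dots,i_d}T_{i_1\dots i_d}\,X^{(1)}_{i_1}\otimes\cdots\otimes X^{(d)}_{i_d}.$$
Let $\mathrm{Op}(T)$ be the supremum of $\|T(X)\|$ over complex Hermitian tuples $X^{(j)}$ feasible for $K_j$. There is no bound on the dimension. Matrices of size one give $\mathrm{Op}(T)\ge\mathrm{OPT}(T)$.

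**Theorem 1.1 (Main theorem).** *Fix $d\ge3$. Let $K_1,\dots,K_d\subset\mathbb R^n$ be ellipsoidal bodies with at most $m$ constraints each. Every real $d$-linear form satisfies*
$$\mathrm{Op}(T)\le C_d\,\kappa\;n^{d/4-1/2}\,\mathrm{OPT}(T),$$
*where $\kappa=\log^{d-1}(2m)$ in general, and $\kappa=1$ if all $K_j$ are block bodies.*

*Conversely, for every $n\ge4$ there is a nonzero $T$ with*
$$\mathrm{Op}(T)\ge c_d\,\frac{n^{d/4-1/2}}{\log^{d/2}n}\,\mathrm{OPT}(T),$$
*both when all $K_j$ are balls and when all are cubes.*

The upper bound is the new result. The lower bound is a decoupled version of the construction in [BV13], proved here for completeness.

An XOR game corresponds to the tensor whose entries are the signed probabilities of the question tuples. On cubes, $\mathrm{OPT}$ is its classical bias and $\mathrm{Op}$ is its entangled bias.

**Corollary 1.2.** *For fixed $d\ge3$, the largest ratio of tensor-product entangled bias to classical bias among $d$-player XOR games with $n$ questions per player is $\widetilde\Theta(n^{d/4-1/2})$.*

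### 1.3 Comparison with the SoS guarantees on the cube

A degree-$q$ Boolean pseudoexpectation is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $q$. It satisfies $\widetilde{\mathbb E}1=1$, is nonnegative on squares, and respects the identity $v^2=1$ for each variable $v$. Let $\mathrm{SoS}_q(P)$ be the maximum of $\widetilde{\mathbb E}P$.

Write a trilinear form through its slices, $T(x,y,z)=\sum_{i=1}^nx_i\,y^\top A_iz$, and set
$$\Theta(T)=\sum_i\max_{y,z\in\{\pm1\}^n}|y^\top A_iz|\ \le\ \sum_{i,j,k}|T_{ijk}|.$$

**Theorem 1.3.** *Let $r\ge2$ be even and $q=4r+2$. With all variables ranging over $\{\pm1\}^n$ and an absolute constant $C$, the following hold.*

*(a) Every trilinear form satisfies $\mathrm{SoS}_q(T)\le C\,n^{5/16+1/(2r)}\,\Theta(T)^{1/4}\,\mathrm{OPT}(T)^{3/4}$.*

*(b) Every quartic $P=\sum_{i=1}^n(y^\top A_iz)^2$ satisfies $\mathrm{SoS}_q(P)\le C\,n^{3/4+1/r}\max P$.*

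**Corollary 1.4.** *Let $0<\epsilon<1$. Consider any weighted 3XOR instance on $n$ variables, with three distinct variables in each constraint. If its value is at most $1/2+n^{-5/12-\epsilon}$, then SoS of degree $O(1/\epsilon)$ certifies that its value is at most $1/2+O(n^{-\epsilon/2})$.*

The general factor $n^{d/2-1}$ would give $n$ in part (b), and the threshold $n^{-1/2}$ in Corollary 1.4. Part (a) improves the factor $\sqrt n$ when $\Theta(T)\le n^{3/4-\Omega(1)}\mathrm{OPT}(T)$ and $r$ is a large constant. It is not an improved multiplicative guarantee for every cubic form.

### 1.4 Proof overview

We measure tensors by the regularized injective norm $\|\eta\|_{\rm reg}=\lim_N\|\eta^{\otimes N}\|_{\rm inj}^{1/N}$. The main lemma says that applying $T(X)^\top$ increases this quantity by at most $O_d(\kappa n^{d/4-1/2})\,\mathrm{OPT}(T)$, whatever the size of the matrices. Applied to an eigenvector, it gives Theorem 1.1. Iterated along the multiplication operators of a pseudoexpectation, it gives Theorem 1.3.

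To prove the lemma, take $d$ vectors attaining the injective norm of a large tensor power. On a small constant fraction of the copies, each vector is close, in relative entropy per copy, to a mixture of few product states. Feasibility converts those product states into covariance matrices that satisfy the constraints of $K_j$. Cauchy–Schwarz then separates the selected copies of $T$ from everything else. What remains is a weighted Frobenius norm of $T$, which Gaussian rounding controls. The dimension of the matrices affects only the fraction of copies selected, and that fraction cancels.

**Organization.** Section 2 collects the standard tools. Section 3 proves the main lemma and the upper bounds. Appendix A proves the subsampling lemma, and Appendix B proves the lower bound.

## 2 Preliminaries for operator relaxations

**Notation.** We identify a tensor with its multilinear form and with its coordinate vector. The form $(x_j)\mapsto T(F_1x_1,\dots,F_dx_d)$ is written $T\circ(F_1,\dots,F_d)$. The operator, Frobenius and Schatten-4 norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$. Logarithms are natural. Constants $C_d,c_d>0$ depend only on $d$.

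### 2.1 Regularized injective norms

For a real tensor $\eta\in E_1\otimes\cdots\otimes E_d$, let $\|\eta\|_{\rm inj}$ be the maximum of $|\eta(\xi_1,\dots,\xi_d)|$ over *complex* unit vectors. We regard $\eta\otimes\eta'$ as an order-$d$ tensor with $j$th space $E_j\otimes E_j'$. The injective norm is supermultiplicative and at most the Frobenius norm. By Fekete's lemma,
$$\|\eta\|_{\rm reg}:=\lim_{N\to\infty}\|\eta^{\otimes N}\|_{\rm inj}^{1/N}=\sup_N\|\eta^{\otimes N}\|_{\rm inj}^{1/N}.$$
This quantity is finite, homogeneous, and positive for $\eta\neq0$.

**Lemma 2.1.** *For real tensors $\zeta,\zeta'$ and complex matrices $U_j$,*
$$\|(U_1\otimes\cdots\otimes U_d)\zeta\|_F\le\|\zeta\|_{\rm reg}\prod_j\|U_j\|_4,\qquad \|\zeta\otimes\zeta'\|_{\rm reg}\le\|\zeta\|_{\rm reg}\|\zeta'\|_{\rm reg}.$$

**Proof.** The square of the first left-hand side equals
$$(\zeta\otimes\zeta)(U_1^*U_1,\dots,U_d^*U_d)\le\|\zeta\|_{\rm reg}^2\prod_j\|U_j^*U_j\|_F .$$
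This is the first claim. By the singular value decomposition, a matrix of Frobenius norm one factors as $U^\top U'$ with $\|U\|_4=\|U'\|_4=1$. Cauchy–Schwarz and the first claim give $\|\zeta\otimes\zeta'\|_{\rm inj}\le\|\zeta\|_{\rm reg}\|\zeta'\|_{\rm reg}$. Apply this to $\zeta^{\otimes N}$ and $\zeta'^{\otimes N}$, and take $N$th roots. ∎

### 2.2 States and domination

A *state* is a positive semidefinite matrix of trace one. If a bipartite vector is written as a matrix $\Xi$, its marginal on the row system is $\Xi\Xi^*$. We use the following elementary factorization:
$$\Xi\Xi^*\preceq MM^*\quad\Longrightarrow\quad\Xi=MV\ \text{ for some }V\text{ with }\|V\|\le1.\tag{1}$$
Write $S(\rho\|\omega)$ for quantum relative entropy. The next fact is the substate theorem of Jain, Radhakrishnan and Sen, in the form proved in [JN12].

**Fact 2.2.** *For states $\rho,\omega$ with $S(\rho\|\omega)<\infty$, and $0<\theta<1$, there is a state $\rho'$ with*
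$$\big(\operatorname{tr}|\sqrt\rho\sqrt{\rho'}|\big)^2\ge1-\theta,\qquad \rho'\preceq\frac{\exp\big((S(\rho\|\omega)+1)/\theta\big)}{1-\theta}\;\omega .$$

### 2.3 A standard Gaussian rounding estimate

Associate to an ellipsoidal body $K$ the compact set
$$\mathcal K=\{\Sigma\in\mathbb R^{n\times n}:\ \Sigma\succeq0,\ \operatorname{tr}(Q_a\Sigma)\le1\ \ (a\in[m])\}.$$
Define
$$\mathrm{Vec}(T)=\max_{j\in[d]}\ \sup\sum_{i_1,\dots,i_d}T_{i_1\dots i_d}\Big\langle u_{i_j},\bigotimes_{k\ne j}v^{(k)}_{i_k}\Big\rangle .$$
Here the vectors $v^{(k)}_i$ lie in a real Hilbert space $H_k$ and have Gram matrix in $\mathcal K_k$. The vectors $u_i$ lie in $\bigotimes_{k\ne j}H_k$ and have Gram matrix in $\mathcal K_j$. The supremum is finite. By projecting the $u_i$, we may take the spaces finite-dimensional.

For cubes, the following estimate is a case of Blei's multilinear Grothendieck inequality [Ble79]. We use the usual truncation proof.

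**Lemma 2.3.** *With $\kappa$ as in Theorem 1.1, $\mathrm{Vec}(T)\le C_d\,\kappa\,\mathrm{OPT}(T)$.*

**Proof.** Take $j=1$ and independent standard Gaussian vectors $g_2,\dots,g_d$. Set
$$x_{1,i}=\langle u_i,g_2\otimes\cdots\otimes g_d\rangle,\qquad x_{k,i}=\langle v_i^{(k)},g_k\rangle\quad(k\ge2).$$
The sum to be bounded is $\mathbb E\,T(x_1,\dots,x_d)$, and $\mathbb E\,x_kx_k^\top\in\mathcal K_k$. Put $e_1=d-1$ and $e_k=1$ for $k\ge2$. Apply Gaussian hypercontractivity to each coordinate, and then the triangle inequality in $L^{p/2}$. For $p\ge2$ and every constraint $Q_a$ of $K_k$, this gives
$$\big(\mathbb E\,|Q_a^{1/2}x_k|^p\big)^{1/p}\le(p-1)^{e_k/2}.\tag{2}$$
With $p=d+\log m$, the gauge $\max_a|Q_a^{1/2}x_k|$ has $L^p$ norm at most $e\,p^{e_k/2}$. Hölder's inequality bounds the sum by $e^dp^{d-1}\mathrm{OPT}(T)$.

For block bodies, put $t=2d\,3^{d-1}$. Form $\bar x_k\in tK_k$ by zeroing every block of $x_k$ whose norm exceeds $t$. By (2) with $p=4$, the second-moment matrix of $2d(x_k-\bar x_k)$ lies in $\mathcal K_k$. So does that of $\bar x_k$. Now
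$$T(x_1,\dots,x_d)-T(\bar x_1,\dots,\bar x_d)=\sum_kT(\bar x_1,\dots,\bar x_{k-1},x_k-\bar x_k,x_{k+1},\dots,x_d).$$
The expectation of each summand has the form in the definition of $\mathrm{Vec}$, with $H_k=L^2(g_k)$. It is therefore at most $\mathrm{Vec}(T)/(2d)$. Hence $\mathrm{Vec}(T)\le t^d\,\mathrm{OPT}(T)+\mathrm{Vec}(T)/2$. ∎

## 3 Quarter-power upper bounds

Throughout this section, $d\ge3$ and
$$\lambda(T):=2^{d/2}3^{d/4}\,n^{d/4-1/2}\,\mathrm{Vec}(T)\ \le\ C_d\,\kappa\,n^{d/4-1/2}\,\mathrm{OPT}(T).\tag{3}$$

### 3.1 The main lemma

**Lemma 3.1 (Main lemma).** *For each $j\in[d]$, let $X^{(j)}$ be a tuple of real matrices $E_j\to E_j'$ feasible for $K_j$. Every real $\eta\in E_1'\otimes\cdots\otimes E_d'$ satisfies*
$$\|T(X)^\top\eta\|_{\rm reg}\le\lambda(T)\,\|\eta\|_{\rm reg}.$$

The matrices may be rectangular. We prove the lemma in Section 3.4, after its two ingredients.

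### 3.2 Marginals on a small fraction of the copies

We call the $N$ factors of a tensor power *sites*. A *product state* is a tensor product of single-site states, which may be mixed and need not be equal.

**Lemma 3.2 (Subsampling).** *Given $D,d$ and $\epsilon>0$, there is $\alpha>0$ such that the following holds for all large $N$. Let $\xi_j\in(\mathbb C^{D_j})^{\otimes N}$, $j\in[d]$, be unit vectors, with $D_j\le D$. Then there is a set $L$ of $\ell$ sites, $\alpha N\le\ell\le N/2$, such that the marginal $\rho_j$ of each $\xi_j$ on $L$ satisfies*
$$S(\rho_j\|\omega_j)\le\epsilon\ell$$
*for some convex combination $\omega_j$ of at most $e^{\epsilon\ell}$ product states.*

The proof, in Appendix A, builds on the conditioning arguments of Raghavendra and Tan [RT12] and of Brandão and Harrow [BH13]. For our application it is essential that $\ell$ is linear in $N$.

### 3.3 Factoring feasible covariances

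The exponent $d/4-1/2$ comes from the next lemma.

**Lemma 3.3.** *For any $\Sigma_j\in\mathcal K_j$ there are real factorizations $\Sigma_j^{1/2}=F_jG_j$ with*
$$\|T\circ(F_1,\dots,F_d)\|_F\prod_j\|G_j\|_4\le2^{-d/2}\lambda(T).$$

**Proof.** Let $T'=T\circ(\Sigma_1^{1/2},\dots,\Sigma_d^{1/2})$. Let $s_{j,1}\ge\dots\ge s_{j,n}$ be the singular values of its $n\times n^{d-1}$ flattening along mode $j$. Their sum is the inner product of this flattening with a contraction $U$. Take $v_i^{(k)}=\Sigma_k^{1/2}e_i$ and $u_i=U^\top\Sigma_j^{1/2}e_i$. The Gram matrix of the $u_i$ is at most $\Sigma_j$, so $\sum_is_{j,i}\le\mathrm{Vec}(T)$. Since $i\,s_{j,i}\le\sum_{i'}s_{j,i'}$, it follows that
$$\sum_ii\,s_{j,i}^2\le\mathrm{Vec}(T)^2 .$$

Let $O_j$ be the orthogonal matrix of left singular vectors in mode $j$. The $i$th slice of $T''=T'\circ(O_1,\dots,O_d)$ along mode $j$ has Frobenius norm $s_{j,i}$. Put
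$$\Delta=\operatorname{diag}(i^{1/(2d)})_{i\le n},\qquad F_j=\Sigma_j^{1/2}O_j\Delta,\qquad G_j=\Delta^{-1}O_j^\top .$$
By the arithmetic–geometric mean inequality,
$$\|T\circ(F_1,\dots,F_d)\|_F^2=\sum(T''_{i_1\dots i_d})^2(i_1\cdots i_d)^{1/d}\le\frac1d\sum_j\sum_ii\,s_{j,i}^2\le\mathrm{Vec}(T)^2 .$$
Finally, $\|G_j\|_4^4=\sum_{i\le n}i^{-2/d}\le3n^{1-2/d}$ because $d\ge3$. ∎

### 3.4 Proof of the main lemma and main theorem

**Proof of Lemma 3.1.** Put $\eta'=T(X)^\top\eta$, and assume $\eta'\ne0$. Fix $\epsilon>0$ and a large $N$. Choose unit vectors $\xi_1,\dots,\xi_d$ attaining $\|\eta'^{\otimes N}\|_{\rm inj}$. Take $L$, $\ell$ and $\omega_j=\sum_up_{j,u}\,\omega_{j,u}$ from Lemma 3.2, where each $\omega_{j,u}$ is a product state.

*Step 1: reduction to dominated marginals.* Apply Fact 2.2 to $\rho_j$ and $\omega_j$ with $\theta=1/(8d^2)$. Since $\ell\le N/2$, Uhlmann's theorem gives a unit vector $\xi_j'$ in the same space as $\xi_j$ with $|\xi_j-\xi_j'|\le\sqrt{2\theta}=1/(2d)$. Its marginal on $L$ is at most $\Lambda\omega_j$, where
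$$\Lambda=2\exp\big(8d^2(\epsilon\ell+1)\big).$$
Replacing the vectors one at a time shows that
$$|\eta'^{\otimes N}(\xi_1',\dots,\xi_d')|\ge\tfrac12\|\eta'^{\otimes N}\|_{\rm inj}.$$

Apply (1) with $M$ the block row $\big[(\Lambda p_{j,u}\omega_{j,u})^{1/2}\big]_u$. It gives $\xi_j'=\sqrt\Lambda\sum_u\phi_{j,u}$, where the marginal of $\phi_{j,u}$ on $L$ is at most $\omega_{j,u}$. Expand by multilinearity and keep the largest term. We obtain vectors $\phi_j$ and single-site states $\tau_{j,s}$ such that the marginal of $\phi_j$ on $L$ is at most $\bigotimes_{s\in L}\tau_{j,s}$, and
$$\|\eta'^{\otimes N}\|_{\rm inj}\le2\big(\sqrt\Lambda\,e^{\epsilon\ell}\big)^d\,|\eta'^{\otimes N}(\phi_1,\dots,\phi_d)|.\tag{4}$$

*Step 2: feasibility constrains the covariances.* Define $\mathcal X_j:E_j\to\mathbb C^n\otimes E_j'$ by $\mathcal X_jf=\sum_ie_i\otimes X^{(j)}_if$. Then $\eta'=(T\otimes\eta)\circ(\mathcal X_1,\dots,\mathcal X_d)$.

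Apply $\mathcal X_j$ to $\phi_j$ at every site of $L$. Write the result as a matrix $\Psi_j$ whose rows are indexed by the $\ell$ new registers $\mathbb C^n$. With $\zeta=\eta^{\otimes\ell}\otimes\eta'^{\otimes(N-\ell)}$,
$$\eta'^{\otimes N}(\phi_1,\dots,\phi_d)=(T^{\otimes\ell})^\top(\Psi_1\otimes\cdots\otimes\Psi_d)\,\zeta.\tag{5}$$

The map $\mathcal E_j(\tau)=\operatorname{tr}_{E_j'}(\mathcal X_j\tau\mathcal X_j^*)$ is completely positive, so $\Psi_j\Psi_j^*\preceq\bigotimes_s\mathcal E_j(\tau_{j,s})$. For any state $\tau$ and any constraint $Q_a$ of $K_j$,
$$\operatorname{tr}\big(Q_a\mathcal E_j(\tau)\big)=\operatorname{tr}\Big(\tau\sum_{i,i'}(Q_a)_{ii'}X_i^{(j)*}X^{(j)}_{i'}\Big)\le1 .$$
Hence the entrywise real part $\Sigma_{j,s}$ of $\mathcal E_j(\tau_{j,s})$ belongs to $\mathcal K_j$. The complex conjugate of a positive semidefinite matrix is positive semidefinite, so $\mathcal E_j(\tau_{j,s})\preceq2\Sigma_{j,s}$. By (1),
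$$\Psi_j=2^{\ell/2}\Big(\bigotimes_{s\in L}\Sigma_{j,s}^{1/2}\Big)V_j,\qquad\|V_j\|\le1 .$$

*Step 3: separating the copies of $T$.* At each $s\in L$, apply Lemma 3.3 to $\Sigma_{1,s},\dots,\Sigma_{d,s}$, obtaining $F_{j,s}$ and $G_{j,s}$. Put $U_j=(\bigotimes_sG_{j,s})V_j$, so that $\|U_j\|_4\le\prod_s\|G_{j,s}\|_4$. Cauchy–Schwarz in (5), followed by Lemmas 2.1 and 3.3, gives
$$\begin{aligned}|\eta'^{\otimes N}(\phi_1,\dots,\phi_d)|&\le2^{d\ell/2}\prod_{s\in L}\|T\circ(F_{1,s},\dots,F_{d,s})\|_F\cdot\|(U_1\otimes\cdots\otimes U_d)\zeta\|_F\\&\le\lambda(T)^\ell\,\|\zeta\|_{\rm reg}\\&\le\lambda(T)^\ell\,\|\eta\|_{\rm reg}^\ell\,\|\eta'\|_{\rm reg}^{N-\ell}.\end{aligned}\tag{6}$$

*Step 4: the limit.* By definition, $\|\eta'^{\otimes N}\|_{\rm inj}=e^{-o(N)}\|\eta'\|_{\rm reg}^N$. Combine (4) with (6), cancel $\|\eta'\|_{\rm reg}^{N-\ell}$, and take $\ell$th roots:
$$\|\eta'\|_{\rm reg}\le\exp\Big((4d^3+d)\epsilon+\frac{o(N)}{\ell}\Big)\lambda(T)\|\eta\|_{\rm reg}.$$
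Here $\ell\ge\alpha N$, with $\alpha$ independent of $N$. Let $N\to\infty$, and then $\epsilon\to0$. ∎

**Proof of Theorem 1.1.** Take feasible Hermitian tuples, and replace each matrix $Y$ by the real symmetric matrix
$$\begin{pmatrix}\operatorname{Re}Y&-\operatorname{Im}Y\\ \operatorname{Im}Y&\operatorname{Re}Y\end{pmatrix}.$$
A unitary independent of $Y$ conjugates this matrix to $Y\oplus\overline Y$. The replacement therefore preserves feasibility and does not decrease $\|T(X)\|$.

Now $T(X)$ is real symmetric. It has a real eigenvector $\eta\neq0$ with eigenvalue $\pm\|T(X)\|$. Lemma 3.1 gives $\|T(X)\|\,\|\eta\|_{\rm reg}\le\lambda(T)\|\eta\|_{\rm reg}$, and (3) proves the upper bound. The lower bound is proved in Appendix B. ∎

### 3.5 Sum-of-squares certificates on the cube

Fix an even $r\ge2$ and a Boolean pseudoexpectation of degree $q=4r+2$. In this subsection, $\mathcal K$ is the set of real positive semidefinite matrices with diagonal entries at most one. Given real $n\times n$ matrices $A_1,\dots,A_n$, put $w_i=y^\top A_iz$. Define $\Gamma(A)$ as the larger of
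$$\max_{\Sigma\in\mathcal K}\sum_j\Big(\sum_i(A_i\Sigma A_i^\top)_{jj}\Big)^{1/2}$$
and the same expression with each $A_i$ transposed.

We bound the moment tensor $\widetilde{\mathbb E}\,w^{\otimes r}$ from below by a trace argument, and from above by the main lemma.

**Lemma 3.4.** $\ \widetilde{\mathbb E}\,|w|^2\le3\,\Gamma(A)\,\big(2n\,\|\widetilde{\mathbb E}\,w^{\otimes r}\|_F\big)^{1/r}.$

**Proof.** Write $\Gamma=\Gamma(A)$ and $\gamma=\widetilde{\mathbb E}|w|^2$. We may assume both are positive.

Consider diagonal matrices $D\succeq I/n$ with $\operatorname{tr}D\le2$. The function $\operatorname{tr}(D^{-1}\sum_iA_i\Sigma A_i^\top)$ is convex in $D$ and linear in $\Sigma$. For fixed $\Sigma\in\mathcal K$, the choice
$$D_{jj}=\frac1n+\frac1\Gamma\Big(\sum_i(A_i\Sigma A_i^\top)_{jj}\Big)^{1/2}$$
makes it at most $\Gamma^2$. By the minimax theorem, one $D$ works for all $\Sigma\in\mathcal K$. Choose $D'$ in the same way for the transposes, and put
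$$W=D+\Gamma^{-2}\sum_iA_iD'^{-1}A_i^\top,\qquad W'=D'+\Gamma^{-2}\sum_iA_i^\top D^{-1}A_i .$$
Then $\operatorname{tr}(W\Sigma)\le3$ and $\operatorname{tr}(W'\Sigma)\le3$ on $\mathcal K$. If $\deg f<q/2$, the matrix $\widetilde{\mathbb E}[f^2zz^\top]$ is positive semidefinite with constant diagonal $\widetilde{\mathbb E}f^2$. Hence
$$\widetilde{\mathbb E}[f^2\,z^\top W'z]\le3\,\widetilde{\mathbb E}f^2,\tag{7}$$
and likewise for $y$ and $W$. Define
$$C_i=W^{-1/2}A_iW'^{-1/2},\qquad B_i=\begin{pmatrix}0&C_i\\C_i^\top&0\end{pmatrix}.$$
Since $W\succeq D$, we have $\sum_iA_i^\top W^{-1}A_i\preceq\Gamma^2W'$. The transposed inequality holds in the same way, so $\sum_iB_i^2\preceq\Gamma^2I$.

Let $B=\sum_iw_iB_i$, $u=(0,W'^{1/2}z)$, $k=r/2$ and $a_j=\widetilde{\mathbb E}|B^ju|^2$. Then $a_0\le3$. Because $|w|^2=\langle(W^{1/2}y,0),Bu\rangle$, Cauchy–Schwarz gives $\gamma^2\le3a_1$. It also gives $a_j^2\le a_{j-1}a_{j+1}$ for $1\le j<k$. Therefore
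$$a_k\ge a_1^k/a_0^{k-1}\ge3(\gamma/3)^r .$$

By Lagrange's identity, $|u|^2\|B^k\|_F^2-|B^ku|^2$ is a sum of squares. With (7), this gives $a_k\le3\,\widetilde{\mathbb E}\operatorname{tr}B^r$. Expand the trace and apply Cauchy–Schwarz over $(i_1,\dots,i_r)$. Since
$$\sum\operatorname{tr}(B_{i_1}\cdots B_{i_r})^2\le2n\sum\|B_{i_1}\cdots B_{i_r}\|_F^2\le(2n)^2\Gamma^{2r},$$
we obtain $(\gamma/3)^r\le2n\,\Gamma^r\|\widetilde{\mathbb E}\,w^{\otimes r}\|_F$. ∎

**Proof of Theorem 1.3.** For $s\le q/2$, let $H_s$ be the space of polynomials of degree at most $s$, with inner product $\widetilde{\mathbb E}[fh]$, modulo null vectors. Thus $H_0=\mathbb R$. For $s<q/2$, multiplication by a variable is an isometry $H_s\to H_{s+1}$. Multiplication by $y_1,\dots,y_n$ is therefore a tuple feasible for the cube, and so is multiplication by $z_1,\dots,z_n$. In both parts we use these as the second and third tuples, for $s=0,\dots,r-1$.

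*Part (a).* Take all three bodies to be cubes. Normalize $\Theta(T)=1$, and put
$$\nu_i=\frac1n+\max_{y,z}|y^\top A_iz|,\qquad\hat A_i=A_i/\sqrt{\nu_i},\qquad\hat w_i=w_i/\sqrt{\nu_i}.$$
As $\sum_i\nu_i=2$, Cauchy–Schwarz gives $(\widetilde{\mathbb E}\,T)^2\le2\,\widetilde{\mathbb E}|\hat w|^2$.

In the definition of $\mathrm{Vec}$, choose $v_i^{(1)}=e_i$, $v_k^{(3)}=\Sigma^{1/2}e_k$ and optimal unit vectors $u_j$. Doing the same with the last two modes exchanged shows that $\Gamma(A)\le\mathrm{Vec}(T)$. Since $\nu_i\ge1/n$, Lemma 2.3 gives $\Gamma(\hat A)\le C\sqrt n\,\mathrm{OPT}(T)$.

For $s<r$, $\deg f\le2s$ and $\deg h\le2s+2$, Grothendieck's inequality in $H_{2r+1}$ gives
$$|\widetilde{\mathbb E}[h\,w_if]|=\Big|\sum_{j,k}(A_i)_{jk}\langle y_jh,z_kf\rangle\Big|\le K_G\,\nu_i\,\|h\|\,\|f\| ,$$
where $K_G$ is Grothendieck's constant. So multiplication by the polynomials $w_i/(K_G\nu_i)$ defines a tuple $H_{2s}\to H_{2s+2}$ feasible for the cube. Use it as the first tuple.

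Start from the form
$$\eta(f_1,f_2,f_3)=\widetilde{\mathbb E}[f_1]\;\widetilde{\mathbb E}[f_2f_3]\qquad\text{on }H_{2r}\times H_r\times H_r .$$
Each tensor power of $\eta$ is a unit linear functional times the identity bilinear form, so $\|\eta\|_{\rm reg}=1$. Apply Lemma 3.1 for $s=r-1,\dots,0$. The final tensor lives on $H_0\times H_0\times H_0$, and is the scalar
$$\sum_{i_1,\dots,i_r}\widetilde{\mathbb E}\Big[\prod_t\frac{w_{i_t}}{K_G\nu_{i_t}}\Big]\;\widetilde{\mathbb E}\Big[\prod_tw_{i_t}\Big]=K_G^{-r}\,\|\widetilde{\mathbb E}\,\hat w^{\otimes r}\|_F^2 .$$
This scalar is therefore at most $\lambda(T)^r\le(Cn^{1/4}\mathrm{OPT}(T))^r$. Lemma 3.4, applied to $\hat A$, now yields
$$(\widetilde{\mathbb E}\,T)^2\le C\,n^{1/2+1/8+1/r}\,\mathrm{OPT}(T)^{3/2}.$$
Undoing the normalization proves (a).

*Part (b).* Take $K_1$ to be the ball and $K_2,K_3$ to be cubes, so that $\mathrm{OPT}(T)^2=\max P$. The choice $v_i^{(1)}=e_i/\sqrt n$ gives $\Gamma(A)\le\sqrt n\,\mathrm{Vec}(T)$.

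As the first tuple, use the maps $e_i^\top\otimes I:(\mathbb R^n)^{\otimes(r-s)}\to(\mathbb R^n)^{\otimes(r-s-1)}$. They satisfy $\sum_iX_i^*X_i=I$, so they are feasible for the ball. Start from $\eta(c,f_2,f_3)=c\,\widetilde{\mathbb E}[f_2f_3]$ on $\mathbb R\times H_r\times H_r$. After $r$ applications of Lemma 3.1 we reach the vector $\widetilde{\mathbb E}\,w^{\otimes r}$, whose regularized norm is its Euclidean norm. Thus $\|\widetilde{\mathbb E}\,w^{\otimes r}\|_F\le\lambda(T)^r$. Lemmas 3.4 and 2.3 give $\widetilde{\mathbb E}P\le Cn^{3/4+1/r}\mathrm{OPT}(T)^2$. ∎

**Proof of Corollary 1.4.** The satisfied weight is $\frac12+\frac12T(x,x,x)$, where $T$ is symmetric, vanishes on repeated indices, and has $\sum|T_{ijk}|\le1$. The cubic $T(x,x,x)$ is odd and multilinear. Its absolute value is therefore at most $2n^{-5/12-\epsilon}$ on $[-1,1]^n$, and polarization gives $\mathrm{OPT}(T)=O(n^{-5/12-\epsilon})$.

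A pseudoexpectation in $x$ defines one in $(x,y,z)$ by substituting $y=z=x$. Apply Theorem 1.3(a) with $\Theta(T)\le1$ and the least even $r\ge2/\epsilon$. ∎

### 3.6 Future directions

**Dependence on the hierarchy degree.** Theorem 1.1 settles the exponent for the operator relaxation. It does not determine the worst-case gap of the commutative hierarchy in [Gho26] as a function of $q$. Random tensors suggest the order $(n/q)^{d/4-1/2}$, which we do not prove. They also suggest that $5/12$ in Corollary 1.4 can be lowered to $1/4$.

**Commuting operators and rounding.** Lemma 3.2 needs finite-dimensional tensor factors, so our proof says nothing about the commuting-operator value. The proof also uses exact maximizers of arbitrarily large tensor powers. It remains to find efficiently the points whose existence it establishes.

## A Proof of the subsampling lemma

Assume $D\ge2$. On each $\mathbb C^{D_j}$, fix a measurement $\{M_z\}$ with at most $D^2$ outcomes whose elements span all matrices. Let $Z_s$ be its outcome at site $s$. We write $H$ and $I$ for von Neumann entropy and mutual information.

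*Step 1: the measurement detects correlation.* Let $\rho_{sR}$ be a state of one site $s$ and an arbitrary finite-dimensional system $R$. There are fixed matrices $N_z$ with $Y=\sum_z\operatorname{tr}(M_zY)N_z$ for every $Y$. Put $\Delta=\rho_{sR}-\rho_s\otimes\rho_R$. In trace norm,
$$\|\Delta\|_1\le\max_z\|N_z\|_1\cdot\sum_z\big\|\operatorname{tr}_s\big((M_z\otimes I)\Delta\big)\big\|_1\le C_D\sqrt{I(Z_s:R)},$$
where the last step is Pinsker's inequality.

The Alicki–Fannes inequality [AF04] says that if two states are at trace-norm distance $t\le1$, then their conditional entropies $H(s|R)$ differ by at most $4t\log D+2h_2(t)$. Here $h_2$ is the binary entropy. Hence $I(s:R)\to0$ as $I(Z_s:R)\to0$, uniformly in $R$. Also $I(s:R)\le2\log D$. By Markov's inequality, there is $\delta=\delta(D,d,\epsilon)>0$ such that, for any random choice of the state,
$$\mathbb E\,I(Z_s:R)\le2\delta\quad\Longrightarrow\quad\mathbb E\,I(s:R)\le\epsilon/d.\tag{8}$$

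*Step 2: choosing a scale.* Order the sites uniformly at random as $s_1,s_2,\dots$, and put
$$h(k)=\sum_{j=1}^d\mathbb E\,H(Z_{s_{k+1}}\mid Z_{s_1},\dots,Z_{s_k})_{\xi_j}.$$
This sequence is nonincreasing and lies in $[0,2d\log D]$. Choose an integer $b\ge2$ with
$$\frac{2\log D}{b}\le\epsilon,\qquad\frac{d\,b\log D}{b^2-1}\le\delta .$$
Put $t=\lceil2d\log D/\delta\rceil$ and $k_0=\lfloor N/b^{2t+1}\rfloor$. Some $k=b^{2i}k_0$ with $0\le i<t$ satisfies
$$h(k)-h(b^2k)\le\delta .$$
Set $\ell=bk$. Then $b^2k+\ell\le N$, and in particular $\ell\le N/2$. For large $N$ we also have $\ell\ge\alpha N$, with $\alpha=b^{-2t-1}$.

*Step 3: one site against a linear-size set.* Fix $0\le a<\ell$. Choose disjoint uniformly random sets $J,J',R$ of sizes $k$, $(b^2-1)k$ and $a$. Measure the sites in $J\cup J'$, and leave $R$ unmeasured. For each $\xi_j$, subadditivity of conditional entropy gives
$$\sum_{s\in J'}I(Z_s:R\mid Z_J)\le I(Z_{J'}:R\mid Z_J)+\Big[\sum_{s\in J'}H(Z_s\mid Z_J)-H(Z_{J'}\mid Z_J)\Big].$$
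The first term on the right is at most $\ell\log D$, because $Z_{J'}$ is classical. By the chain rule, the bracket, averaged and summed over $j$, is at most $|J'|\,(h(k)-h(b^2k))$. Divide by $|J'|$. For a uniformly random site $s\notin J\cup R$,
$$\sum_j\mathbb E\,I(Z_s:R\mid Z_J)_{\xi_j}\le2\delta .$$
Apply (8) for each $j$, with the randomness consisting of $J$, $R$, $s$ and the outcome $Z_J$. This gives
$$\sum_j\mathbb E\,I(s:R\mid Z_J)_{\xi_j}\le\epsilon.\tag{9}$$

*Step 4: summation.* Let $L$ be a random ordered set of $\ell$ sites outside $J$. Let $\rho_j^u$ be the marginal of $\xi_j$ on $L$ conditioned on $Z_J=u$. Let $\omega_{j,u}$ be the product of its single-site marginals. Then $S(\rho_j^u\|\omega_{j,u})$ is the sum, over the sites of $L$, of the mutual information between a site and its predecessors. Summing (9) over $a$ shows that some fixed $J$ and $L$ satisfy
$$\sum_j\mathbb E_u\,S(\rho_j^u\|\omega_{j,u})\le\epsilon\ell .$$
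Put $\omega_j=\mathbb E_u\,\omega_{j,u}$. Since $\rho_j=\mathbb E_u\,\rho_j^u$, joint convexity gives $S(\rho_j\|\omega_j)\le\epsilon\ell$. The number of outcomes $u$ is at most $D^{2k}\le e^{\epsilon\ell}$. ∎

## B The matching lower bound

After padding with zeros, it suffices to treat $n=p^2$ with $p=2^k$ and $k\ge1$. Let $P_1,\dots,P_n$ be the $k$-fold tensor products of
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
These are orthogonal matrices with $\operatorname{tr}(P_i^\top P_{i'})=p\,\delta_{ii'}$. Take independent standard Gaussian tensors $G,G'\in(\mathbb R^p)^{\otimes d}$, and define
$$T_{i_1\dots i_d}=G^\top(P_{i_1}\otimes\cdots\otimes P_{i_d})\,G'.$$
By scaling, we may use the ball of radius $\sqrt n$, which contains the cube.

**The operator value.** The symmetric matrices
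$$X_i=\begin{pmatrix}0&P_i\\P_i^\top&0\end{pmatrix}$$
square to $I$, so they are feasible for both bodies. One block of $T(X)$ is
$$\sum T_{i_1\dots i_d}P_{i_1}\otimes\cdots\otimes P_{i_d}=p^d\,GG'^\top .$$
Hence $\mathrm{Op}(T)\ge c\,p^{2d}$ with probability at least $0.9$.

**The true value.** If $|x|\le\sqrt n$, then $\|\sum_ix_iP_i\|_F\le p^{3/2}$. We show that, with probability at least $0.8$,
$$\sup_{\|M_j\|_F\le1}|G^\top(M_1\otimes\cdots\otimes M_d)G'|\le C_d\,p\log^{d/2}p.\tag{10}$$
This gives $\mathrm{OPT}(T)\le C_d\,p^{3d/2+1}\log^{d/2}p$. The ratio is then at least $c_d\,p^{d/2-1}/\log^{d/2}p$, as required.

Let $\mathcal M_r=\{r^{-1/2}UV^\top:U,V\in\mathbb R^{p\times r},\ \|U\|,\|V\|\le1\}$. Suppose $\|M\|_F\le1$, with singular values $s_1\ge s_2\ge\cdots$. Group the indices into the intervals $[2^a,2^{a+1})$. This writes $M$ as a combination of one element from each $\mathcal M_{2^a}$, $0\le a\le k$, with coefficients $2^{a/2}s_{2^a}$. The squares of these coefficients sum to at most $2$, so the coefficients sum to at most $\sqrt{2(k+1)}$. It therefore suffices to prove the bound $C_d\,p$ for $M_j\in\mathcal M_{r_j}$, simultaneously for all dyadic $r_j\le p$.

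The operator-norm unit ball of $\mathbb R^{p\times r}$ has a $\frac12$-net of size at most $5^{pr}$, and lies in twice the convex hull of that net. At the cost of a factor $4^d$, we may restrict all $U_j$ and $V_j$ to such nets. With $r=\max_jr_j$, this leaves at most $5^{2dpr}$ choices.

Let $\beta$ be the maximum of $G'$ over $d$-tuples of real unit vectors. The same net argument gives $\beta\le C_d\sqrt p$ with probability at least $0.9$. Suppose $r=r_1$. Summing over the rows of $M_2,\dots,M_d$ gives
$$\|(M_1\otimes\cdots\otimes M_d)G'\|_F\le\beta\,\|M_1\|\prod_{j\ge2}\|M_j\|_F\le\beta/\sqrt r .$$
Conditionally on $G'$, each value on the net is a centered Gaussian of variance at most $\beta^2/r$. Its absolute value exceeds $C\beta\sqrt p$ with probability at most $2e^{-C^2pr/2}$. For $C$ large in terms of $d$, a union bound over the nets and the $(k+1)^d$ rank patterns fails with probability at most $0.1$. This proves (10). ∎
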